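# Long-Horizon Squared-Power Planning for Frictionless Manipulators: Brachistochrone Swings and Exponentially Weak Path Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reference trajectories for electrified heavy-duty manipulators have been computed by minimizing the integral of the squared net actuator power. This paper determines which path that cost selects, and how strongly, for a fully actuated frictionless arm lifting over a long horizon $T$.

Consider rest-to-rest tasks without force limits, in which the gradient line of the potential that ends at the target is regular and accessible. We find the optimal cost up to $O(T^{-5})$. We also show that a reachable via point off this line costs only $\exp(-\Lambda T^2+o(T^2))$ extra, with an explicit $\Lambda$. If speeds are also unrestricted and the arm can coast to the foot of the line, optimal motions converge to a brachistochrone swing followed by a slow climb. Unless the arm starts at that foot, its peak speed does not tend to zero.

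The weak dependence on the path survives stroke, speed, and force limits. With moving end states, every drivable route that crests at the final energy is a limit of exact minimizers. With resting end states and a force reserve, every drivable uphill route can be followed, except near its ends, at an extra cost of at most $e^{-\kappa T^2}$.

**Note to Practitioners**—When actuator powers are summed before squaring, the cost sets the rate at which a frictionless arm gains energy. On slow lifts it says almost nothing about where the arm goes. What preference remains can be undesirable: without speed and force limits, it may let the payload fall and swing across before lifting it. A planner using this cost needs a separate criterion for the path.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal Q,\mathcal V,\mathcal F$ | Stroke, velocity, and force limits |
| $M,U,E,P$ | Inertia matrix, potential, total energy, and net power |
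| $G,g$ | Gradient of $U$ in the kinetic metric, and its length |
| $W,T,J^*$ | Energy gain, horizon, and infimum of the cost |
| $\Gamma,\Lambda$ | Plumb line and selection exponent |
| $C,\kappa$ | Positive constants independent of $T$ |

## I. Introduction

### A. Background Context

Shahna, Bahari, and Mattila [1] study a manipulator driven by electromechanical linear actuators. Following the spline approach of [2], they obtain its reference motion by minimizing a quadrature of

$$J=\frac12\int_0^T\big(f^\top\dot q\big)^2dt \tag{1}$$

under stroke, speed, and force limits. Here $q$ and $f$ collect the actuator strokes and forces.

For a frictionless rigid arm, $f^\top\dot q$ is the rate of change of mechanical energy. The cost therefore sees only the energy history. We ask which path such a cost selects, and what it charges for taking another one.

### B. Literature Review and Planning Challenges

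The closest precedents are two degeneracy results.

- Schaller et al. [3, Lemma 10] observe that every feasible control of a lossless linear port-Hamiltonian system minimizes the supplied energy.
- Li, Qiu, and Calinon [4, App. A.3] consider squared instantaneous power and relate zero-power motion to geodesics of the Jacobi metric.

Neither describes the optimum of (1) when energy must be gained. Costs that penalize each actuator separately, such as absolute work [5], do not reduce to an energy history. We know of no earlier long-horizon analysis of (1). It presents three difficulties.

*1) Constant power cannot end at rest.* Just before the arm stops, its energy must decrease. The obvious lower bound on (1) is therefore not attained in a rest-to-rest lift.

*2) The relevant cost differences are extremely small.* Turnpike estimates [6] have errors of order $e^{-\kappa T}$. The differences between paths found here are of order $e^{-\kappa T^2}$, so no expansion in powers of $1/T$ detects them.

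*3) Force limits may be active.* Small changes to an optimal motion need not be admissible.

We borrow several tools: path parameterization [7], multiplier sufficiency arguments [8], the Lyapunov–Perron method, and the classical brachistochrone [9]. Exponentially weighted actions are known to select gradient flows [10]. Here such a weight arises by itself, as a Lagrange multiplier.

### C. Paper Contributions and Organization

- **Theorem 1** gives the optimal cost and the exact exponential price of a via point. It treats rest-to-rest lifts with stroke and speed limits, without force limits, under Assumption 1.
- **Theorem 2** identifies the limiting optimal motion when speeds are also unrestricted and the arm can coast to the foot of the gradient line.
- **Theorem 3** constructs exact minimizers along drivable routes for moving end states, under all three limits.
- **Theorem 4** proves exponential flatness along drivable uphill routes for resting end states, under all three limits and a force reserve. Its exponent is not claimed to be sharp.

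Section II gives the model. Sections III and IV treat the problem without and with force limits. Section V presents an example, and the appendices contain the longer constructions.

## II. System Modeling

### A. Manipulator Dynamics and Cost

Let $\mathcal Q\subset\mathbb R^n$, $n\ge2$, be a compact box. Let $U$ and the positive definite matrix $M$ be smooth near $\mathcal Q$. We write $\langle\cdot,\cdot\rangle$, $|\cdot|$, and $D$ for the inner product, norm, and covariant derivative defined by $M$. The Euclidean norm is $\|\cdot\|$. With $G=M^{-1}\partial U$ and $g=|G|$,

$$f=M(D_t\dot q+G),\qquad E=\tfrac12|\dot q|^2+U(q),\qquad P=f^\top\dot q=\dot E. \tag{2}$$

A *motion* is a curve in $\mathcal Q$ with absolutely continuous velocity and $P\in L^2$. It is *admissible* if it joins the prescribed states $(q_0,\dot q_0)$ and $(q_1,\dot q_1)$ in time $T$, with $\dot q\in\mathcal V$ and $f\in\mathcal F$. Each of $\mathcal V,\mathcal F$ is either $\mathbb R^n$ or a compact box with $0$ in its interior. We study the exact integral (1) over all admissible motions, rather than a fixed spline discretization.

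Let $E_0,E_1$ be the end energies, and assume $W=E_1-E_0>0$. Lowering tasks follow by time reversal. Every admissible motion satisfies

$$J=\frac{W^2}{2T}+\frac12\int_0^T\Big(P-\frac WT\Big)^2dt. \tag{3}$$

### B. Motion Along a Route

A *route* is a unit-speed $C^2$ curve $c:[0,\ell]\to\mathcal Q$ with $c(0)=q_0$. Its slope is $\sigma=(U\circ c)'$, and its curvature vector is $k=D_sc'$. It is *uphill* if $\sigma>0$. Its running height and coasting speed are

$$U_c(s)=\max\Big\{E_0,\max_{[0,s]}U\circ c\Big\},\qquad v_c=\sqrt{2(U_c-U\circ c)}.$$

**Lemma 1** Let $\mathcal E\in C^1$ satisfy $\mathcal E(0)=E_0$ and $0<\dot{\mathcal E}\le p$. There is a motion $c(s(t))$ with energy $\mathcal E(t)$ and positive speed for $t>0$. Until the route ends, it satisfies

$$0\le\mathcal E(t)-U_c(s(t))\le(1+\ell)p^{2/3}. \tag{4}$$

**Proof** Put $K=\mathcal E-U(c(s))$ and solve $\dot s=\sqrt{2K_+}$ by Peano's theorem. The derivative $\dot K=\dot{\mathcal E}-\sigma\sqrt{2K_+}$ is positive whenever $K$ is small. Hence $K>0$ for $t>0$, which gives the left inequality. If $K(0)=0$, then $K\sim\dot{\mathcal E}(0)t$, so the acceleration is integrable.

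Now fix $t$. At earlier times when $\mathcal E\ge U_c(s(t))+p^{2/3}$, the speed is at least $p^{1/3}$. These times have total length at most $\ell p^{-1/3}$, so they add at most $\ell p^{2/3}$ to the energy. ∎

## III. Rest-to-Rest Lifting Without Force Limits

### A. The Plumb Line

In this section, $\dot q_0=\dot q_1=0$ and $\mathcal F=\mathbb R^n$. The *plumb line* is the gradient line that ends at the target, parameterized by potential:

$$\Gamma'(u)=G/g^2,\qquad \Gamma(E_1)=q_1.$$

The *selection exponent* is

$$\Lambda(u)=\frac1{W^2}\int_u^{E_1}g(\Gamma(x))^2dx. \tag{5}$$

**Definition 1** A route *merges at level* $u$ if $U\le u$ and $v_cc'\in\operatorname{int}\mathcal V$ along it, and its last piece runs up $\Gamma$ to $\Gamma(u)$.

**Assumption 1** For some $u_*\in[E_0,E_1)$, the plumb line exists on $[u_*,E_1]$, lies in $\operatorname{int}\mathcal Q$, and has $g>0$. At every level in $(u_*,E_1)$, some route merges.

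This holds for some $u_*$ whenever an interior uphill route joins $q_0$ to $q_1$. Indeed, near $q_1$ both curves are graphs over $U$, so the route can be bent onto $\Gamma$.

### B. A Reference Extremal and a Global Certificate

**Lemma 2** Under Assumption 1, for all large $T$ there are:

- a number $p=W/T+O(T^{-3})$;
- a $C^1$ energy history $\bar E$ on $[0,T]$, running from $E_0$ to $E_1$;
- a time $t_*$ with $\bar E(t_*)=u_*$;
- a motion $\bar q$ on $[t_*,T]$ with energy $\bar E$, ending at rest at $q_1$.

The power $\bar P=\dot{\bar E}\le p$ is constant on $[0,t_*]$. On $[t_*,T)$, put $\lambda=-\dot{\bar P}$ and $\bar v=|\dot{\bar q}|$. Then $\lambda>0$, and the following hold.

(a) $D_t(\lambda\dot{\bar q})=\lambda G(\bar q)$. As $t\to T$, $\lambda\dot{\bar q}$ is bounded and $\lambda=O((T-t)^{-1/2})$.

(b) $\bar v=O(T^{-1})$ and $\dot\lambda/\lambda=(1+O(T^{-2}))\,p/\bar v^2\ge\kappa T$.

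(c) $\bar E=E_0+Wt/T+O(T^{-2})$ and $\bar q=\Gamma(E_0+Wt/T)+O(T^{-2})$.

(d) For $t\le T-\frac12$, we have $\bar P\sim p$, $\dot{\bar q}=p\,(G/g^2+O(T^{-2}))$, $\ddot{\bar q}=O(T^{-2})$, and

$$\log\lambda(t)=-\Lambda(\bar E(t))\,T^2+O(1). \tag{6}$$

(e) The cost $\bar J=\frac12\int_0^T\bar P^2dt$ equals $\dfrac{W^2}{2T}+\dfrac{W^3}{3g(q_1)^2T^3}+O(T^{-5})$.

The proof is in Appendix A. The reference need not start at $q_0$. Nevertheless, it bounds the cost of every competitor, with no convexity assumption on $U$.

**Lemma 3** For large $T$ and any admissible $q$, put $\xi=q-\bar q$ on $[t_*,T]$ and $S=\frac12\int_0^T(P-\bar P)^2dt$. Then

$$J(q)-\bar J\ge S+\sup_{t_*\le t<T}\lambda\|\xi\|^2-C\lambda(t_*), \tag{7}$$

$$J(q)-\bar J\le S+C\int_{t_*}^T\lambda\big(\|\xi\|^2+\|\dot\xi\|^2\big)dt+C\lambda(t_*). \tag{8}$$

**Proof** Since $E-\bar E$ vanishes at both ends, integration by parts gives

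$$J(q)-\bar J=S+\int_{t_*}^T\lambda(E-\bar E)\,dt.$$

Expand $E(q,\dot q)$ about $(\bar q,\dot{\bar q})$. Lemma 2(a) is the Euler–Lagrange equation of $\int\lambda E\,dt$. The linear terms therefore integrate to a boundary term $O(\lambda(t_*))$. The remainder is

$$\mathcal R=\tfrac12\dot\xi^\top M(q)\dot\xi+\dot{\bar q}^\top\big(M(q)-M(\bar q)\big)\dot\xi+O(\|\xi\|^2).$$

This proves (8), and it gives $\mathcal R\ge\kappa\|\dot\xi\|^2-C\|\xi\|^2$.

By Lemma 2(b),

$$\frac d{dt}\big(\lambda\|\xi\|^2\big)\ge\frac{\kappa T}2\lambda\|\xi\|^2-\frac2{\kappa T}\lambda\|\dot\xi\|^2.$$

Moreover, $\lambda\|\xi\|^2\to0$ as $t\to T$. Integration yields

$$\lambda(t)\|\xi(t)\|^2+\frac{\kappa T}2\int_t^T\lambda\|\xi\|^2\le\frac2{\kappa T}\int_t^T\lambda\|\dot\xi\|^2.$$

For large $T$, it follows that $\int_{t_*}^T\lambda\mathcal R\ge\sup\lambda\|\xi\|^2$. This proves (7). ∎

**Lemma 4** Fix $\alpha>0$. Suppose a motion from rest at $q_0$ has energy $\bar E$ on $[0,t_1]$. Suppose it arrives at $\bar q(\rho_1)$ moving in the direction of $\dot{\bar q}(\rho_1)$, where $t_1,\rho_1\in[t_*,(1-\alpha)T]$ and $t_1-\rho_1=o(T)$. Then it can be completed to $q_1$, with speed $o(1)$ after $t_1$, so that

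$$J\le\bar J+C\lambda(t_2),\qquad t_2=t_1+C\sqrt{|t_1-\rho_1|/T}.$$

The proof is in Appendix B.

### C. Optimal Cost and Optimal Motion

**Theorem 1** Consider a rest-to-rest lift without force limits, under Assumption 1. As $T\to\infty$,

$$J^*=\frac{W^2}{2T}+\frac{W^3}{3g(q_1)^2T^3}+O(T^{-5}). \tag{9}$$

Furthermore, for $u\in(u_*,E_1)$:

(i) Every route that merges at level $u$ is the initial path of an admissible motion with $J\le J^*+\exp(-\Lambda(u)T^2+o(T^2))$.

(ii) If $q_v\notin\Gamma$ and $U(q_v)=u$, every admissible motion through $q_v$ has $J\ge J^*+\exp(-\Lambda(u)T^2+o(T^2))$.

In particular, suppose routes through $q_v$ merge at levels arbitrarily close to $u$. Then the infimum $J_v^*$ over admissible motions through $q_v$ satisfies

$$\lim_{T\to\infty}T^{-2}\log\big(J_v^*-J^*\big)=-\Lambda(u). \tag{10}$$

**Proof** By (7), $J^*\ge\bar J-C\lambda(t_*)$.

For (i), prolong the route along $\Gamma$ to a slightly higher level $u+\delta$. On $[u,u+\delta]$, Lemma 2(c),(d) show that the path of $\bar q$, as a graph over $U$, converges to $\Gamma$ in $C^1$. A cutoff interpolation therefore gives an uphill prolongation that ends on this path, tangentially, at level $u+\delta$.

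Follow the prolonged route with energy $\bar E$. By (4), the speed is $v_c+o(1)$, so the speed limits hold. The arrival energy is $u+\delta+O(T^{-2/3})$, so $t_1-\rho_1=O(T^{1/3})$. Lemma 4 and (6) give

$$J\le\bar J+\exp\big(-\Lambda(u+\delta)T^2+o(T^2)\big).$$

Since $\delta$ is arbitrary, (i) follows. Letting $u\downarrow u_*$ gives

$$|J^*-\bar J|\le\exp\big(-\Lambda(u_*)T^2+o(T^2)\big). \tag{11}$$

Together with Lemma 2(e), this proves (9).

For (ii), we may assume $J-\bar J\le T^{-2}$. Then (7) gives $\sup|E-\bar E|\le\sqrt{2TS}\to0$. When the motion visits $q_v$, its energy is at least $u$, so $\bar E\ge u-o(1)$. Because $\lambda$ increases, (6) gives $\lambda\ge\exp(-\Lambda(u)T^2+o(T^2))$ at that time. Also $\|\xi\|\ge\operatorname{dist}(q_v,\Gamma)-o(1)$. Since $\Lambda(u)<\Lambda(u_*)$, (7) and (11) prove (ii). ∎

**Remark 1** During a climb at power $p$, a speed disturbance decays at rate $g^2/p$. Both this rate and the duration of the climb are proportional to $T$. Their product explains the exponent $T^2$.

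**Definition 2** A *coasting curve* is a Lipschitz curve $y$ in $\mathcal Q$ with $\frac12|\dot y|^2+U(y)\le E_0$ almost everywhere. Let $\tau$ be the least time in which such a curve joins $q_0$ to $\Gamma(E_0)$. A curve attaining $\tau$ is a *brachistochrone*. When $\tau<\infty$, one exists by the Arzelà–Ascoli theorem.

**Theorem 2** Consider a rest-to-rest lift with $\mathcal V=\mathcal F=\mathbb R^n$. Suppose Assumption 1 holds with $u_*=E_0$, and $\tau<\infty$. Let $q_T$ be admissible motions with $J(q_T)\le J^*+e^{-\Lambda(E_0)T^2}$. This includes exact minimizers whenever they exist.

(i) $q_T(t)-\Gamma(E_0+Wt/T)\to0$ uniformly for $t\in[\tau,T]$.

(ii) Every sequence $T\to\infty$ has a subsequence along which $q_T$ converges uniformly on $[0,\tau]$ to a brachistochrone.

(iii) If $q_0$ and $\Gamma(E_0)$ are at distance $d_0>0$ in the kinetic metric, then

$$\liminf_{T\to\infty}\max_t|\dot q_T|\ge\frac{d_0}\tau,\qquad \limsup_{T\to\infty}\min_tU(q_T)\le E_0-\frac{d_0^2}{2\tau^2}.$$

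**Proof** Here $t_*=0$. Fix $\varepsilon>0$ and put $\delta=\bar E(\varepsilon)-E_0$, which has order $1/T$. On $\{U<E_0+\delta\}$, consider the metric

$$|\cdot|\big/\sqrt{2(E_0+\delta-U)}.$$

A brachistochrone has length at most $\tau$ in this metric. Append the segment from $\Gamma(E_0)$ to $\bar q(0)$. Its Euclidean length is $O(T^{-2})$, so its new length is $o(1)$. Smoothing gives a route of length at most $\tau+\varepsilon$ in this metric, ending at $\bar q(0)$ in the direction of $\dot{\bar q}(0)$.

Follow this route with energy $\bar E$. After time $\varepsilon$, the energy is at least $E_0+\delta$. The route therefore ends by time $\tau+2\varepsilon$. Lemma 4 gives $J^*\le\bar J+C\lambda(\tau+3\varepsilon)$.

The tolerance in the statement is $O(\lambda(0))$ by (6). Hence (7), applied to $q_T$, gives

$$S+\sup_t\lambda\|\xi\|^2\le C\lambda(\tau+3\varepsilon).$$

It follows that $E-\bar E\to0$ uniformly. By Lemma 2(b), it also follows that $\|\xi(t)\|^2\le Ce^{-\kappa\varepsilon T}$ for $t\ge\tau+4\varepsilon$. The speeds are bounded and $\varepsilon$ is arbitrary, which proves (i).

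On $[0,\tau]$, the energy tends uniformly to $E_0$. Thus the $q_T$ are precompact, and every limit is a coasting curve from $q_0$ to $\Gamma(E_0)$. This proves (ii).

Finally, the distance $d_0-o(1)$ is covered in time $\tau$, while $U=E_0-\frac12|\dot q_T|^2+o(1)$. This proves (iii). ∎

## IV. Planning Under Stroke, Speed, and Force Limits

### A. Moving End States

**Definition 3** A route in $\operatorname{int}\mathcal Q$ is *drivable* if, along it,

$$v_cc'\in\operatorname{int}\mathcal V,\qquad M\big(G+v_c^2k-\nu\sigma c'\big)\in\operatorname{int}\mathcal F\quad\text{for all }\nu\in[0,1]. \tag{12}$$

This condition is open in $C^2$. The vector in parentheses has length at most $g+v_c^2|k|$. On an uphill route from rest, $v_c=0$, so (12) does not restrict the curvature.

**Theorem 3** Let $\dot q_0,\dot q_1\ne0$. Let $c$ be a drivable route to $q_1$ whose end directions are those of $\dot q_0$ and $\dot q_1$. Suppose $\max U\circ c=E_1$, with $g>0$ at the highest points. Then, for all large $T$,

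$$J^*=\frac{W^2}{2T}.$$

This value is attained along routes that converge to $c$ in $C^2$. They can be chosen to differ from $c$ only in a prescribed neighborhood of its highest points.

**Proof** Put $p=W/T$, and follow any route near $c$ at constant power $p$. With speed $v$ and $z=p/v$,

$$M^{-1}f=G+v^2k+(z-\sigma)c',\qquad \frac{dz}{ds}=-\frac{z^3(z-\sigma)}{p^2}. \tag{13}$$

Initially $z=O(p)$. At $z=\sigma_++p^{1/4}$, we have $dz/ds\le-1/p$, whereas $\sigma$ is Lipschitz. Hence $0<z\le\sigma_++p^{1/4}$ throughout, for small $p$. Consequently $z-\sigma=-\nu\sigma+o(1)$ for some $\nu\in[0,1]$. Lemma 1 gives $v=v_c+o(1)$. By (12) and (13), all limits are respected.

It remains to arrive on time. Let $\chi$ be a cutoff equal to one near the highest points and zero near the ends. Reparameterize $c+\beta\chi G(c)$ by arclength to obtain $c_\beta$. For small $|\beta|$, this route is drivable, and $\max U\circ c_\beta-E_1$ has the sign of $\beta$.

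The arrival energy is continuous in $\beta$. By (4), it tends uniformly to $\max U\circ c_\beta$. The intermediate value theorem gives $\beta_T\to0$ for which it equals $E_1$. The arrival time is then $W/p=T$, and the final velocity is $\dot q_1$. By (3), the motion is optimal. ∎

### B. Resting End States

**Theorem 4** Let $\dot q_0=\dot q_1=0$, and let $\mathcal F$ be a compact box. Assume the force reserve

$$\{Mx:|x|\le2g\}\subset\operatorname{int}\mathcal F\quad\text{at }q_0\text{ and }q_1. \tag{14}$$

Let $c$ be a drivable uphill route to $q_1$, and let $\varepsilon>0$. There is $\kappa>0$ such that, for all large $T$, some admissible motion follows $c$ except inside the $\varepsilon$-balls about $q_0$ and $q_1$, and satisfies

$$J\le J^*+e^{-\kappa T^2}.$$

The proof is in Appendix C. It modifies an arbitrary near-minimizer and does not require knowledge of its active constraints.

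## V. Case Study: A Point Payload

Consider a point mass $m$ under gravity $g_{\rm e}$, moved a distance $X$ sideways and $H$ upward. Take a large box $\mathcal Q$ and no speed or force limits. The plumb line is the vertical below the target. Equation (9) becomes

$$J^*=\frac{(mg_{\rm e}H)^2}{2T}\Big(1+\frac{2H}{3g_{\rm e}T^2}+O(T^{-4})\Big).$$

At height $Z$ above the start, $\Lambda=g_{\rm e}(H-Z)/H^2$. By Theorem 2, the limiting motion begins with a full cycloid arch. The arch has duration $\sqrt{2\pi X/g_{\rm e}}$, depth $X/\pi$, and peak speed $\sqrt{2g_{\rm e}X/\pi}$.

Take $X=H=2$ m and the horizon $T=37.7$ s used in [1]. In the limiting motion, the payload drops $0.64$ m and reaches $3.5$ m/s during a $1.13$ s swing. It then rises at about $0.05$ m/s. For a via point at half height, $\Lambda T^2\approx3500$, while double precision resolves relative differences of about $e^{-37}$. These figures evaluate the asymptotic formulas and are not finite-horizon error bounds.

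## VI. Conclusion

For long frictionless lifts, under the stated assumptions, the squared net power has the following properties.

- Without speed and force limits, it selects a brachistochrone swing followed by a climb along the plumb line.
- Without force limits, the price of leaving that line has the exact exponent (5).
- Under all three limits, the path is left undetermined for moving end states. For resting end states with the reserve (14), it is determined only by cost differences of at most $e^{-\kappa T^2}$.

The sharp exponent and the exact optimal path under finite force limits remain open.

## Appendix A: Construction of the Reference Extremal

Extend $\Gamma$ slightly below $u_*$. For small $p>0$ and $\psi=1-e^{-r}$, consider

$$\frac{dq}{dr}=-p^2\psi^2\frac a{|a|^4},\qquad D_ra=a-G(q),\qquad q(0)=q_1. \tag{15}$$

With $b=a-G(q)$, these equations take the coordinate form

$$q'=p^2\psi^2F_1(q,b),\qquad b'=b+p^2\psi^2F_2(q,b).$$

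Multiply the smooth functions $F_i$ by a compactly supported cutoff equal to one near $\Gamma\times\{0\}$. Then solve

$$q(r)=q_1+p^2\int_0^r\psi^2F_1\,dr',\qquad b(r)=-p^2\int_r^\infty e^{r-r'}\psi^2F_2\,dr'.$$

In the norm $\sup_re^{-r/2}\|\cdot\|$, the right sides define a contraction with constant $O(p^2)$. Its fixed point depends continuously on $p$, and $b,b',q'=O(p^2)$.

In the variable $x=p^2\int_0^r\psi^2$, we have $dq/dx=-G/g^4+O(p^2)$. Without the error term, the solution is $\Gamma(u)$ at $x=W^2\Lambda(u)$. Gronwall's inequality gives

$$q=\Gamma(u)+O(p^2),\qquad p^2r=W^2\Lambda(u)+O(p^2), \tag{16}$$

for $u$ down to slightly below $u_*$. The cutoff is inactive on this range, and $a'=O(p^2)$ there.

Introduce time by $dt/dr=-p\psi/|a|^2$, with $r=0$ as the final instant. Direct differentiation using (15) gives

$$\dot{\bar q}=\frac{p\psi a}{|a|^2},\qquad \bar P=p(1-2e^{-r}),\qquad \lambda=\frac{2e^{-r}|a|^2}\psi,\qquad \lambda\dot{\bar q}=2pe^{-r}a. \tag{17}$$

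Differentiating the last identity gives the equation in (a). The endpoint statements follow because the remaining time is comparable to $pr^2$ near $r=0$. Next,

$$(\log\lambda)'=-1/\psi+O(p^2),$$

which gives (b) once $p\sim W/T$ is established.

The energy strictly decreases in $r$ for $r>\log2$. It therefore reaches $u_*$ at a unique $r_*$, which is continuous in $p$ and has order $p^{-2}$. Prolong $\bar E$ backward at the constant power $\bar P(r_*)$ until it reaches $E_0$. The total duration $T(p)$ is continuous.

Since $|a|^2=g(q_1)^2+O(p^2(1+r))$, (17) gives

$$\int(p-\bar P)\,dt=O(p^2),$$

$$\int(p-\bar P)^2dt=\frac{4p^3}{g(q_1)^2}\int_0^\infty e^{-2r}\psi\,dr+O(p^5)=\frac{2p^3}{3g(q_1)^2}+O(p^5).$$

Thus $W=pT(p)+O(p^2)$. Every large horizon is attained, with $p=W/T+O(T^{-3})$. These estimates, together with (3) and (16), prove (c) and (e).

Finally, $r\ge\kappa T$ when $t\le T-\frac12$. Statement (d) follows from (16) and (17). ∎

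## Appendix B: Merging With the Reference

Continue the motion as $\bar q(\rho(t))$ with energy $\bar E(t)$. As in Lemma 1, $\dot\rho>0$. Put $d=t-\rho$, and let $\hat P\sim p$ be the mean of $\bar P$ between $\rho$ and $t$. Up to time $T-1$,

$$\dot\rho^2=1+\frac{2\hat Pd}{\bar v(\rho)^2},\qquad \dot d=-\frac{2\hat P}{(1+\dot\rho)\,\bar v(\rho)^2}\,d. \tag{18}$$

Thus $|d|$ is nonincreasing, and the speed is $o(1)$.

The ratio $\hat P/\bar v^2$ has order $T$. Choose $\delta>0$ so that $|d|\le\delta/T$ implies $|\dot\rho-1|\le0.1$. While $|d|\ge\delta/T$, (18) gives $|\dot d|\ge\kappa\sqrt{T|d|}$. Hence $|d|\le\delta/T$ from time $t_2$ onward.

After $t_2$, we have $\bar v(\rho)/\bar v(t)\to1$. Lemma 2(b) and (18) give

$$\frac d{dt}\log|d|\le-0.9\,\dot\lambda/\lambda$$

unless $d\equiv0$. Put $\omega=(\lambda(t_2)/\lambda(t))^{0.9}$. Using (18) and its time derivative, we obtain

$$|d|+|\dot d|\le C\omega,\qquad |\ddot d|\le CT\omega.$$

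On $[T-2,T-1]$, multiply $d$ by a fixed smooth cutoff that decreases from one to zero. Afterward, follow $\bar q$ exactly.

The power differs from $\bar P$ only on this interval, and by at most $CT\omega$. There, (6) gives $\lambda\ge e^{-CT}$, whereas $\lambda(t_2)\le e^{-\kappa T^2}$. Consequently,

$$S\le CT^2e^{CT}\lambda(t_2)^{1.8}\le\lambda(t_2).$$

Before $t_2$, $\xi$ and $\dot\xi$ are bounded. After $t_2$, they are $O(\omega)$. By Lemma 2(b), the integral in (8) is $O(\lambda(t_2))$. This proves Lemma 4. ∎

## Appendix C: Proof of Theorem 4

Shrink $\varepsilon$ so that both balls are interior, with $g>0$ and (14) valid on them. The constant $\kappa$ chosen below does not depend on any subsequence. It therefore suffices to construct the motion along a subsequence of an arbitrary sequence $T\to\infty$.

*Step 1: Scaled estimates.* Follow $c$ with a trapezoidal profile for $\dot U$, using ramps of duration $C_1/T$. The acceleration is $O(1/C_1)+O(T^{-2})$, so this motion is admissible for large $C_1$. Its power is $O(T^{-1})$ on the ramps and $W/T+O(T^{-3})$ elsewhere. Hence $J^*\le W^2/(2T)+CT^{-3}$.

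Take an admissible $q$ with $J\le J^*+e^{-T^3}$. Set

$$p=W/T,\quad \theta=t/p,\quad V=\dot q/p,\quad h=\langle G,V\rangle,\quad w=1-P/p,\quad N=G/g^2.$$

Primes now denote derivatives in $\theta$. We have $q'=p^2V$, and $A=D_\theta V=M^{-1}f-G$ is bounded. By (2) and (3), for some $C_0>0$,

$$\big(\tfrac12|V|^2\big)'=1-w-h,\qquad \int w^2d\theta\le C_0. \tag{19}$$

On an interval of scaled length $L$ where $h\le0.9$, the change in $\frac12|V|^2$ is therefore at least

$$L/10-\sqrt{C_0L}\ge-\tfrac52C_0. \tag{20}$$

In particular, $g|V|$ first reaches $0.9$ at a time $t_a=O(p)$.

*Step 2: States that can be accelerated backward.* Choose boxes about $q_0$ and $q_1$, inside the balls, in charts where $U$ is a coordinate. Let $B$ be a small closed ball about $q_1$, interior to its box and lying strictly above some point of $c$ in that box.

For frozen $q\in B$, consider

$$V'=G-V/|V|^2. \tag{21}$$

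This describes backward motion under the force $M^{-1}f=p\dot q/|\dot q|^2$. Let $\mathcal O$ be the relatively open set of pairs $(q,V)$ from which (21) reaches $h>2$ while $g|V|>0.9$.

Along (21), $h'=g^2-h/|V|^2$. For $h\ge1$, this is at least $g^2(1-1/h)$, and it is positive unless $V=N$. For $0.9\le h\le1$ and large $|V|$, it is at least $g^2/2$, while $V'$ is bounded. Hence, for some $R$,

$$\{h\ge1,\ V\ne N\}\cup\{h\ge0.9,\ |V|\ge R\}\subset\mathcal O. \tag{22}$$

*Step 3: A constant-power link.* Let $\mathcal K\subset\mathcal O$ be compact, and let $\tilde p\sim p$. We claim that, along a subsequence, the state at $t_a$ can be joined at constant power $\tilde p$ to any given states in $\mathcal K$. The link respects all limits and follows $c$ outside the balls.

Start backward from the state in $\mathcal K$, using $M^{-1}f=\tilde p\dot q/|\dot q|^2$. By continuous dependence, $h>2$ is reached in bounded scaled time, with $|M^{-1}f|<2g$. At that point $z=\tilde p/v<0.6\sigma$, and $\sigma$ is bounded below.

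Continue backward along the geodesic for a small fixed length $\ell_0$. By (13), $z$ decreases in this direction, and $|M^{-1}f|\le g$. The final kinetic energy has order $\ell_0$. Pass to a subsequence along which this moving state converges, with energy $E_b$, and along which the direction at $t_a$ converges.

We need a drivable route between these limiting data, with highest level $E_b$. First take $M$ and $G$ constant. Turning with curvature $g/(2v_c^2)$ changes $\log v_c$ by at most twice the angle turned. Thus any change of direction takes length $O(v_c^2)$.

- *At the start,* a downhill direction is followed briefly, turned uphill in this way, and continued until the initial level is regained. A horizontal direction is bent upward.
- *At the end,* read backward from the moving state. Turn to an upward inclination of $\pi/6$, go straight, and pass over a circular crest at level $E_b$. On the crest, $v_c^2|k|\le2g(1-\cos\frac\pi6)<g/2$.

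The bound $v_c^2|k|\le g/2$ is invariant under dilation. At a small enough scale, the same constructions therefore have $v_c^2|k|<g$ for the true $M$ and $U$, after smoothing and adjusting the crest height. They are drivable by (14). Inside the coordinate boxes, connect them to $c$ by uphill pieces.

Now apply the proof of Theorem 3 to this route, adjusting its ends by $o(1)$ in $C^2$ to match the data for each $T$. The only new feature is the slow start, where $z\le1.2g$. By (13), $z$ falls to the barrier $\sigma_++\tilde p^{1/4}$ within length $O(p)$. Meanwhile,

$$|M^{-1}f|\le\sqrt{1+1.2^2}\,g+o(1)<2g.$$

This proves the claim.

*Step 4: A dichotomy.* Put $R_1^2=R^2+6C_0$. Choose $\alpha>0$ so small that a motion with $|V|\le R_1$ stays in the inner half of $B$ for time $\alpha T$ before arrival. Let $\eta>0$ be a small constant, as required in Step 5.

There are a compact $\mathcal K\subset\mathcal O$ and an integer $m$ with the following property. Suppose $T\ge m$, and on $[\theta_0-m,\theta_0+m]$ the motion stays in $B$, avoids $\mathcal K$, and satisfies $|V|\le R_1$ and $\int w^2\le C_0/m$. Then $|V-N|\le\eta^2$ at $\theta_0$.

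Otherwise, exhaust $\mathcal O$ by compact sets and let $m\to\infty$. We obtain a bounded Lipschitz limit $V$ on $\mathbb R$, at a frozen $q$. It avoids $\mathcal O$, is not identically $N$, and satisfies $(\frac12|V|^2)'=1-h$. By (22), $h\le1$. Thus $1-h$ is integrable and tends to zero at both ends. By (22) again, $V\to N$ at both ends. The monotone quantity $|V|$ is then constant, so $h\equiv1$ and $V\equiv N$, a contradiction.

Enlarge $\mathcal K$ to contain $\{h\ge0.9,\ R\le|V|\le R_1\}$. Let $I$ be the largest terminal subinterval of $[(1-\alpha)T,T]$ on which $|V|\le R_1$.

Suppose the motion visits $\mathcal K$ at some $t_b\in I$. Let $\tilde p$ be its mean power on $[t_a,t_b]$. By (19), $\tilde p\sim p$. Replace this part by the link of Step 3, which has the same duration. By Jensen's inequality the cost does not increase, and we are done.

Suppose instead that it avoids $\mathcal K$ on $I$. By (20), $|V|$ cannot fall from $R_1$ to $R$ there. Hence $I=[(1-\alpha)T,T]$. Divide $I$ into $m$ equal parts, and choose one with $\int w^2\le C_0/m$. On its middle third $[t_1,t_2]$, we have $|V-N|\le\eta^2$ for large $T$. This window has scaled length $\alpha T^2/(3mW)$.

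*Step 5: An exponentially growing blend.* Fix $\tilde p$ with $|\tilde p/p-1|\le T^{-1/2}$. Working backward from $t_2$, define in coordinates

$$\tilde q'=p^2\tilde V,\qquad \tilde V=V+\mu Y,\qquad Y=(1+\eta)N(q)-V.$$

Take $\tilde q(t_2)=q(t_2)$ and $\mu(t_2)=\mu_0=e^{-2\kappa T^2}$. Determine $\mu$ by prescribing the power

$$\tilde P=(1-\mu)P+\mu\tilde p. \tag{23}$$

As long as $\|\tilde q-q\|\le p\mu$ and $\mu\le1$, the acceleration is $(1-\mu)A+\mu'Y+O(p\mu)$. Therefore

$$\frac{\tilde P}p=(1-\mu)\frac Pp+\mu(1+\eta)+\mu(1-\mu)\langle Y,A\rangle+\mu'\langle\tilde V,Y\rangle_{\tilde q}+O(p\mu).$$

On the window, $Y=\eta N+O(\eta^2)$. By (19),

$$\langle Y,A\rangle=-\eta w+O(\eta^2),\qquad \langle\tilde V,Y\rangle_{\tilde q}=\eta/g^2+O(\eta^2).$$

For small $\eta$ and large $T$, (23) is thus a regular Carathéodory equation for $\mu$, and

$$-\mu'/\mu=g^2\big(1-(1-\mu)w\big)+O(\eta). \tag{24}$$

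Here $w$ is bounded. By (19), $\log\mu$ increases by at least $\kappa_1L-C$ over any backward interval of scaled length $L$, for a fixed $\kappa_1>0$. This has two consequences. First, $\|\tilde q-q\|\le Cp^2\mu$, which justifies the provisional bound. Second, for small $\kappa$, the weight $\mu$ reaches one at some $t_b\in[t_1,t_2]$.

The force is

$$\tilde f=(1-\mu)f+\mu\big(\partial U+O(\eta)\big).$$

It belongs to $\mathcal F$ by convexity when $\eta$ is small. At $t_b$, the scaled velocity is $(1+\eta)N+o(1)$. By (22), these states lie in a fixed compact subset of $\mathcal O$, so Step 3 applies.

*Step 6: Closing the motion.* After $t_2$, run the original motion at speed factor $1-\mu_0$. Its force becomes

$$(1-\mu_0)^2f+\big(1-(1-\mu_0)^2\big)\partial U,$$

which has a margin of order $\mu_0$ in $\mathcal F$. Add the displacement

$$\mu_0p(1+\eta)N(q(t_2))\,\phi(t-t_2),$$

where $\phi$ is smooth, $\phi(0)=0$, $\phi'(0)=1$, and $\phi=0$ beyond $1$. This matches the velocity of the blend. It changes the force by only $O(\mu_0p)$, so the tail respects the limits. Its cost changes by $O(\mu_0)$, and its duration increases by $\Delta=O(\mu_0T)$.

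Extend $\mu$ by one on $[t_a,t_b]$. The constant-power link absorbs the delay $\Delta$ exactly when

$$\int_{t_a}^{t_2}\mu(\tilde p-P)\,dt=\tilde p\Delta+\tilde E(t_2)-E(t_2). \tag{25}$$

The right side is $O(\mu_0)$. Both sides are continuous in $\tilde p$, because (24) makes the crossing of $\mu=1$ transversal. At $\tilde p=p(1\pm T^{-1/2})$, the term $\int\mu(\tilde p-p)\,dt$ has order $\pm T^{-1/2}$. By (19), $\int\mu(P-p)\,dt=O(T^{-1})$. Hence (25) has a solution $\tilde p$.

Finally, convexity gives $\tilde P^2\le P^2+2\tilde p\mu(\tilde p-P)$. By (25), the link and the blend together increase the cost by at most $O(\mu_0)$. The assembled motion is admissible, follows $c$ outside the balls, and satisfies

$$J\le J^*+e^{-T^3}+C\mu_0\le J^*+e^{-\kappa T^2}.\qquad∎$$
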